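# The Exact Regret of Nested Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested exponential weights (NEW) algorithm of Martin, Mertikopoulos, Rahier and Zenati has regret $O(\sqrt{n_{\rm eff}\log n\cdot T})$ on a hierarchy of $n$ alternatives with effective size $n_{\rm eff}$. Its uncertainty parameters are required to decrease along the hierarchy, as in the random utility theory of nested logit choice. We determine the worst-case regret of NEW at long horizons, leading constant included, for every hierarchy, constant learning rate and choice of parameters, unless that regret is already polynomially larger than $\sqrt T$. The formula identifies the ordering of the parameters as the obstacle to removing the logarithm. For ordinary $n$-armed bandits, no hierarchy, ordered parameters or non-increasing learning rate can improve on the order $\sqrt{nT\log n}$. Without the ordering, the same algorithm attains $O(\sqrt{n_{\rm eff}T})$ on a suitable rearrangement of any hierarchy. In particular, a binary tree of logit choices has regret at most $3.08\sqrt{nT}$ for $n$-armed bandits and needs $O(\log n)$ operations per round.

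## 1. Introduction

Suppose that a commuter chooses every morning among $n$ routes that have nothing in common. Logit choice with importance-weighted estimates, which is the EXP3 algorithm, guarantees regret of order $\sqrt{nT\log n}$ after $T$ days. Now let the commuter file the routes in an arbitrary balanced binary tree and make one logit choice at each fork. The tree says nothing about travel times, so there seems to be no reason for it to help.

Whether it helps depends on the direction of one inequality. In the usual nested logit model, coarse choices are at least as noisy as fine ones. This is the standard condition under which the model describes a utility maximizer [13]. We show that a commuter who respects this condition cannot improve even the leading constant of EXP3 for large $n$. A commuter who makes the *fine* choices noisier attains the minimax order $\sqrt{nT}$.

This is the simplest case of a question raised by the nested bandit model of Martin et al. [12]. They combine nested logit choice with a nested cost estimator, impose the usual ordering, and prove a regret bound of $2\sqrt{n_{\rm eff}\log n\cdot T}$. They give no lower bound and leave the general tuning of the parameters open. Their own tuning makes all the parameters equal, in which case nested logit choice reduces to plain logit choice. It is therefore not clear how far the guarantee can be improved, or what the nested choice rule contributes to it.

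**Our contributions.** We answer both questions for models with one loss range per level.

1. The worst-case regret of NEW with learning rate $\eta$ is $(1-o(1))(H/\eta+\eta TV/2)$, for explicit constants $H$ and $V$, whenever this expression is at most $T^{0.51}$. Otherwise it is at least $(1-o(1))T^{0.51}$ (Theorem 1). The error is uniform in all parameters, and the adversary is deterministic and oblivious.
2. For ordered parameters, we prove a lower bound that holds for every non-increasing learning rate and every rearrangement of the hierarchy (Theorem 2).
3. For unrestricted parameters, we solve the tuning problem and remove the logarithm (Theorem 3).

**Related work.** The closest work is by Eldowa et al. [7]. They obtain $O(\sqrt{n_{\rm eff}T})$ regret by replacing the nested Shannon entropy with a nested Tsallis entropy, so that rate is not new. They also observe that the analysis of [12] does not justify its nested regularizer, and they leave open whether its variance term can be significantly improved. Theorem 1 gives the exact variance term, and Theorem 3 shows that logit choices suffice for their rate. The lower bound in [7] concerns a different feedback model, in which only the total cost is observed.

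For unstructured bandits, the $\Omega(\sqrt{nT})$ lower bound is due to Auer et al. [4] and the matching upper bound to Audibert and Bubeck [2]; see also [1]. Generalized extreme value choice rules for such bandits are studied in [14]. Lower bounds for specific exponential weights methods are known with full information [9], in combinatorial problems [3], and for the realized regret against adaptive adversaries [6]. We follow [3] in using different adversaries for large and small learning rates. We are not aware of an earlier publication of the sharp constant in Theorem 1, even for EXP3.

Without the ordering, the regularizer behind NEW is a dilated entropy [10]. Weights that depend on depth [5, 8] and updates along a single path [11] have been used for learning in extensive-form games. Our upper bounds use both ideas.

## 2. The model

### 2.1. Classes and costs

Let $\mathcal A$ be a set of $n\ge2$ alternatives. A *similarity structure* is a sequence of partitions $\mathcal S_0=\{\mathcal A\},\mathcal S_1,\dots,\mathcal S_L$ of $\mathcal A$, each refining the previous one, where $\mathcal S_L$ consists of singletons. Put $n_\ell=|\mathcal S_\ell|$.

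A *class* is a block of one of these partitions, labeled by its level. The classes form a tree whose leaves are the *terminal* classes. We write $C\lhd S$ if $C$ is a child of $S$, and $S'\preceq S$ if $S'$ is $S$ or a descendant of $S$. A class $S$ with $m_S\ge2$ children is *branching*, and $\mathcal B$ is the set of branching classes. Note that $\sum_{S\in\mathcal B}(m_S-1)=n-1$.

In round $t$, each class $S\in\mathcal S_\ell$ with $\ell\ge1$ has an increment $r_{S,t}\in[0,R_\ell]$. The root has increment zero. The cost of $a$ is $c_{a,t}=\sum_{S\ni a}r_{S,t}$. As in [7], there is one range per level. We assume $\sum_\ell R_\ell\le1$ and $\rho:=R_L>0$, and we define
$$
\sqrt{n_{\rm eff}}=\sum_{\ell=1}^LR_\ell\sqrt{n_\ell},\qquad D_\ell=\sum_{j>\ell}R_j,\qquad d_k=\sum_{\ell:\,n_\ell\ge k}R_\ell\quad(2\le k\le n).
$$
For $S\in\mathcal S_\ell$, write $D_S=D_\ell$ for the range remaining below $S$. The list $d_2\ge\dots\ge d_n$ is obtained by writing $D_S$ exactly $m_S-1$ times for each $S\in\mathcal B$ and sorting. Minkowski's inequality gives $\sum_kd_k^2\le n_{\rm eff}$.

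### 2.2. Feedback and regret

The increments are fixed in advance. In round $t$, the learner draws $a_t$ from a distribution $X_t$ and observes $r_{S,t}$ for every $S\ni a_t$. The *worst-case regret* of a policy is
$$
W_T=\sup_{(r_{S,t})}\ \max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T(c_{a_t,t}-c_{a,t}).
$$
For a distribution $x$ on $\mathcal A$, we write $x_S=\sum_{a\in S}x_a$ and $x_{C|S}=x_C/x_S$. Expectation conditional on the first $t-1$ rounds is denoted by $\mathbb E_t$.

### 2.3. Re-nesting

The learner need not use the hierarchy it is given. A *re-nesting* consists of another similarity structure $\mathcal S'_0,\dots,\mathcal S'_{L'}$ and a map $j:\{1,\dots,L\}\to\{1,\dots,L'\}$ such that $j(L)=L'$ and $\mathcal S'_{j(\ell)}$ refines $\mathcal S_\ell$. The learner charges each increment of level $\ell$ to level $j(\ell)$.

This gives a nested bandit with the same costs and with ranges $R'_i=\sum_{j(\ell)=i}R_\ell$. The worst case is still taken over the original increments. For an ordinary bandit, where $L=1$ and $R_1=1$, every tree on the arms is a re-nesting.

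## 3. The algorithm and its two constants

Give each non-terminal class an *uncertainty parameter* $\mu_S>0$. A vector $y\in\mathbb R^{\mathcal A}$ determines class scores and conditional choice probabilities by
$$
y_{\{a\}}=y_a,\qquad y_S=\mu_S\log\sum_{C\lhd S}e^{y_C/\mu_S},\qquad P_{C|S}(y)=e^{(y_C-y_S)/\mu_S}.\tag{1}
$$
Let $P_a(y)$ be the product of the conditional probabilities along the path to $a$. Given non-increasing learning rates $\eta_t>0$, NEW starts from $Y_1=0$ and sets
$$
X_t=P(\eta_tY_t),\qquad \hat r_{S,t}=\frac{\mathbb 1\{a_t\in S\}}{X_{S,t}}\,r_{S,t},\qquad \hat c_{a,t}=\sum_{S\ni a}\hat r_{S,t},\qquad Y_{t+1}=Y_t-\hat c_t .
$$

Only the parameters of branching classes matter. We call $\mu$ **ordered** if $\mu_{S'}\le\mu_S$ whenever $S'\preceq S$ are both branching. The algorithm of [12] is the case in which $\mu$ is ordered and depends only on the level. The definitions make sense for all positive parameters.

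Our results involve two constants:
$$
H=y_{\mathcal A}\big|_{y=0},\qquad V=\sum_{S\in\mathcal B}\frac{(m_S-1)D_S^2}{\mu_S}.
$$
The first already appears in [12].

## 4. Analysis and results

Throughout, $\varepsilon_T=T^{-1/50}$. We call $T$ *long* if $T\ge(n/\rho)^\kappa$, where $\kappa$ is a sufficiently large absolute constant. We have not optimized these exponents.

**Theorem 1 (exact regret).**

(a) *For all $\mu$, all non-increasing $(\eta_t)$ and all $T$,*
$$W_T\le \frac H{\eta_T}+\frac V2\sum_{t=1}^T\eta_t.$$

(b) *If $T$ is long and $\eta_t\equiv\eta$, then for all $\mu$,*
$$W_T\ge(1-\varepsilon_T)\min\Big\{\frac H\eta+\frac{\eta TV}2,\ T^{0.51}\Big\}.$$

(c) *If $T$ is long and $\mu$ is ordered, then for all non-increasing $(\eta_t)$,*
$$W_T\ge(1-\varepsilon_T)\min\big\{\sqrt{HVT},\ T^{0.51}\big\}.$$

*All three statements also hold on any re-nesting, with $H$ and $V$ computed on that re-nesting.*

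The parameters may depend arbitrarily on $T$. Since $V\le n_{\rm eff}/\min_{S\in\mathcal B}\mu_S$, part (a) implies the bound of [12] in our setting. That bound charges every class at the smallest parameter, whereas $V$ charges each class at its own parameter.

Theorem 1 reduces the design problem to minimizing $HV$. We first do this under the ordering constraint.

**Theorem 2 (ordered parameters).** *Let $\Lambda=\sum_{k=2}^nd_k^2\log k$, and let $T$ be long. For every re-nesting, every ordered $\mu$ and every non-increasing learning rate,*
$$W_T\ge(1-\varepsilon_T)\sqrt{\Lambda T}.$$
*For constant learning rates, $W_T\ge(1-\varepsilon_T)\sqrt{2\Lambda T}$. Conversely, some ordered $\mu$ and constant learning rate give $W_T\le2\sqrt{(1+\log\log_2n)\Lambda T}$.*

To describe the unconstrained optimum, put $h_S(x)=\sum_{C\lhd S}x_C\log(x_S/x_C)$.

**Theorem 3 (unrestricted parameters).** *Let*
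$$\Gamma=\max_x\sum_{S\in\mathcal B}D_S\sqrt{(m_S-1)h_S(x)},$$
*where $x$ ranges over the distributions on $\mathcal A$.*

(a) *For long $T$, the infimum of $W_T$ over all $\mu$ and all constant learning rates lies between $(1-\varepsilon_T)\Gamma\sqrt{2T}$ and $\Gamma\sqrt{2T}$.*

(b) *If every class of level $\ell<L$ has $m_\ell\ge2$ children, then*
$$\Gamma=\sum_{\ell<L}D_\ell\sqrt{(n_{\ell+1}-n_\ell)\log m_\ell},$$
*and the upper bound in* (a) *holds for the tuning*
$$\frac{\mu_S}\eta=D_\ell\sqrt{\frac{T(n_{\ell+1}-n_\ell)}{2\log m_\ell}}\qquad(S\in\mathcal S_\ell).\tag{2}$$

(c) *Every similarity structure has a re-nesting on which, for every $T$, NEW with suitable level-dependent parameters satisfies $W_T\le17\sqrt{n_{\rm eff}T}$.*

For the commuter of the introduction, these results take the following form.

**Corollary 1.** *Consider an ordinary $n$-armed bandit, with $T$ long in all lower bounds.*

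(a) *With its best constant learning rate, EXP3 (that is, NEW with $L=1$) has worst-case regret $(1-O(\varepsilon_T))\sqrt{2(n-1)T\log n}$.*

(b) *On every tree, ordered parameters give $W_T\ge(1-\varepsilon_T)\sqrt{T\log n!}$ for every non-increasing learning rate. For constant rates, they give $W_T\ge(1-\varepsilon_T)\sqrt{2T\log n!}$.*

(c) *On a balanced binary tree, the tuning* (2) *gives $W_T\le3.08\sqrt{nT}$, with $O(\log n)$ arithmetic, exponential and logarithm operations per round. If $n$ is a power of two, then $W_T\le2.85(\sqrt n-1)\sqrt T$.*

(d) *On every tree, all parameters and constant learning rates give $W_T\ge(1-\varepsilon_T)\,2\sqrt2\,(\sqrt n-1)\sqrt T$.*

Since $\log n!\sim n\log n$, the constant-rate bounds in (a) and (b) agree to leading order. Since $2\sqrt2>2.82$, the complete binary tree is asymptotically within one percent of the best tree. Its parameters *increase* by a factor of $\sqrt2$ per level.

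*Remark.* These lower bounds concern NEW with the estimator of [12]. They are not minimax lower bounds over all policies, and they do not cover variants with recentered estimates or forced exploration.

**Proof outline of Theorem 1.** In each round, the root score falls by slightly less than the cost incurred. We call the difference the *slack*. Its conditional mean is at most $\eta_tV/2$, which gives (a). Equality nearly holds when all increments are close to maximal and no alternative has a very small probability.

The main adversary therefore sets all increments to their maximum, except that one alternative receives a discount of $T^{-1/4}$. Two difficulties arise from the heavy tails of importance weighting. First, one estimate can suppress an alternative for a long time. A concave potential shows that such periods occupy a vanishing fraction of the horizon. Second, a rare large estimate for the best alternative could cancel the accumulated slack in expectation. An exponential potential and a stopping argument handle this.

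These arguments apply when all the ratios $\mu_S/\eta_t$ are roughly between $T^{0.45}$ and $T^{0.55}$. Two other adversaries force regret $T^{0.51}$ outside this range. The full proofs are in Appendices A–D.

## 5. A worked example

Take a complete binary tree of depth $L$, with $D_\ell=(\beta/\sqrt2)^\ell$ for $\ell<L$ and a fixed $\beta\in(0,\sqrt2)$. Then
$$
\sqrt{n_{\rm eff}}\asymp\Gamma\asymp\sum_{\ell<L}\beta^\ell,\qquad\sum_kd_k^2=\sum_{\ell<L}\beta^{2\ell},\qquad\Lambda\asymp\sum_{\ell<L}(\ell+1)\beta^{2\ell}.
$$
Equal parameters give $HV=\log n\sum_kd_k^2$. The tuning (2) is proportional to $\beta^\ell$, so it is ordered exactly when $\beta\le1$.

The table shows the order of the regret divided by $\sqrt T$, for long $T$ and the best constant learning rate. The last three columns have matching upper and lower bounds.

| | Bound of [12] | Equal parameters | Best ordered | Best unrestricted |
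|---|---|---|---|---|
| $\beta<1$ | $\sqrt L$ | $\sqrt L$ | $1$ | $1$ |
| $\beta=1$ | $L^{3/2}$ | $L$ | $L$ | $L$ |
| $\beta>1$ | $\sqrt L\,\beta^L$ | $\sqrt L\,\beta^L$ | $\sqrt L\,\beta^L$ | $\beta^L$ |

When fine attributes matter little, as the color of a bus does, ordered nested logit choice gains a factor of $\sqrt{\log n}$ over plain logit choice. When fine attributes dominate, the same gain is available only by giving up the ordering.

## Appendix A. Scores and the nested entropy

Call $\tau_{S,t}=\mu_S/\eta_t$ the *temperature* of $S$. The symbols $\tau_{\min}$, $\tau_{\max}$ and $\mu_{\max}$ denote extrema over branching classes. The functions $\Phi_{S,t}(y)=(\eta_ty)_S/\eta_t$ obey the recursion (1) with $\tau_{S,t}$ in place of $\mu_S$. Define
$$
B_{a,t}=\Phi_{\mathcal A,t}(Y_t)-Y_{a,t},\qquad B^+_{a,t}=\Phi_{\mathcal A,t}(Y_{t+1})-Y_{a,t+1}.
$$
Both are nonnegative, because the score of a class is at least that of each child.

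**Lemma 1.** *For all positive $\mu$:*

(i) $y_{\mathcal A}=\max_x\{\langle y,x\rangle+\sum_{S\in\mathcal B}\mu_Sh_S(x)\}$. *In particular, $H=\max_x\sum_S\mu_Sh_S(x)\ge\mu_{\max}\log2$.*

(ii) $0\le B_{a,t+1}-B_{a,t}^+\le H(\eta_{t+1}^{-1}-\eta_t^{-1})$.

(iii) $B_{a,t}\le\tau_{\max}\log(1/X_{a,t})$ *and* $B^+_{a,t}\le\tau_{\max}\log(1/P_a(\eta_tY_{t+1}))$.

(iv) *If $\mu$ is ordered, then $\log P_a$ is concave.*

Part (i) is proved in [12] for ordered parameters.

*Proof.* (i) By (1) and telescoping along the tree,
$$
\sum_S\mu_S\sum_{C\lhd S}x_C\log\frac{x_{C|S}}{P_{C|S}(y)}=y_{\mathcal A}-\langle y,x\rangle-\sum_S\mu_Sh_S(x).
$$
The left side is a nonnegative combination of relative entropies, and it vanishes at $x=P(y)$. For the lower bound on $H$, split $x$ equally between two children of a class with parameter $\mu_{\max}$.

(ii) By (i), $\Phi_{\mathcal A,t}(y)=\max_x\{\langle y,x\rangle+\eta_t^{-1}\sum_S\mu_Sh_S(x)\}$, and the sum lies in $[0,H]$.

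(iii) Telescoping along the path to $a$ gives $B_{a,t}=\sum\tau_{S,t}\log(1/X_{C|S,t})$. Only branching classes contribute. The same argument applies to $B_{a,t}^+$.

(iv) Let $S^1,\dots,S^k$ be the branching classes containing $a$, listed from the top, with parameters $\mu^1\ge\dots\ge\mu^k$. Then
$$
\log P_a(y)=\frac{y_a}{\mu^k}-\frac{y_{S^1}}{\mu^1}-\sum_{i=2}^k\Big(\frac1{\mu^i}-\frac1{\mu^{i-1}}\Big)y_{S^i}.
$$
Each class score is convex in $y$, so this function is concave. ∎

## Appendix B. Auxiliary bounds for one round

For $p\in(0,1]$ and $z\ge0$, let
$$\psi(p,z)=pz+\log(1-p+pe^{-z}),\qquad q=\frac{pe^{-z}}{1-p+pe^{-z}}.$$
Then $\partial_z\psi=p-q\in[0,p]$ and $\partial_z^2\psi=q(1-q)\in[p(1-p)e^{-z},p]$. Hence $\psi$ is non-decreasing in $z$, and
$$
\tfrac12p(1-p)e^{-z}z^2\le\psi(p,z)\le\min\{pz,\tfrac12pz^2\}.\tag{3}
$$

The next inequality produces the coefficient $m_S-1$ in $V$.

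**Lemma 2.** *If $p_1,\dots,p_m>0$ sum to one and $m\ge2$, then for all $u\ge0$,*
$$\sum_ip_i\,\psi(p_i,u/p_i)\le\frac{(m-1)u^2}2.$$

*Proof.* The derivative of the left side is $\sum_i\delta_{p_i}(u)$, where $\delta_p(u)=\partial_z\psi(p,u/p)$. It suffices to bound this sum by $(m-1)u$. For $u\ge2$, this follows from $\delta_p\le p$.

For $u\le2$, note that $\delta_p(0)=0$ and $\delta_p'=F(\delta_p)$, where
$$F(v)=1-p+\frac{(2p-1)v-v^2}p.$$
The function $v(u)=(1-p)u+(p-\frac12)u^2$ satisfies
$$p\,(v'-F(v))=(2p-1)^2u(1-u/2)+v^2\ge0.$$
Therefore $(v-\delta_p)'\ge(v-\delta_p)(2p-1-v-\delta_p)/p$. Multiplying by an integrating factor gives $\delta_p\le v$ on $[0,2]$. Summing over $i$,
$$\sum_i\delta_{p_i}(u)\le(m-1)u+(1-m/2)u^2\le(m-1)u.\qquad∎$$

Now fix a round and drop its index. Let $x$ be the learner's distribution and $b$ the alternative drawn. Put $g_S=0$ if $S$ is terminal or $b\notin S$. For $b\in C\lhd S$, define recursively
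$$
g_S=-\tau_S\log\Big(1-x_{C|S}+x_{C|S}\,e^{-(\hat r_C+g_C)/\tau_S}\Big).
$$
Adding a constant to the scores of all children adds the same constant to the score of their parent. Induction from the leaves therefore gives, for every class $S$,
$$
\Phi_S(Y)-\Phi_S(Y-\hat c)=g_S+\sum_{S'\succeq S}\hat r_{S'}.\tag{4}
$$

For $b\in C\lhd S$, define
$$
\tilde c_C=r_C+x_Cg_C,\qquad z_S=\frac{\tilde c_C}{\tau_Sx_C},\qquad \xi_S=\tau_Sx_S\,\psi(x_{C|S},z_S).
$$
Set $\xi_S=0$ for all other classes. Note that $\xi_S=0$ unless $S$ is branching.

The definitions give $x_Sg_S=\tilde c_C-\xi_S$. By (3) and induction, $0\le\xi_S\le\tilde c_C$. Write $c_{b|S}$ for the sum of the increments strictly below $S$ on the path to $b$. Unrolling the recursion yields
$$
\tilde c_C=c_{b|S}-\sum_{S'\preceq C}\xi_{S'}\in[0,D_S],\qquad x_Sg_S=c_{b|S}-\sum_{S'\preceq S}\xi_{S'}\in[0,D_S].\tag{5}
$$
Inequality (3) also gives
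$$
\frac{(1-x_{C|S})\,e^{-z_S}\,\tilde c_C^{\,2}}{2\tau_Sx_C}\le\xi_S\le\frac1{2\tau_Sx_b}.\tag{6}
$$

The slack of the round is $\sum_S\xi_S$. Let $\sigma_t$ be its conditional mean in round $t$. By (5), $0\le\sigma_t\le1$.

**Lemma 3.** *For every alternative $a$ and round $t$,*
$$
B_{a,t}^+-B_{a,t}=\hat c_{a,t}-c_{a_t,t}+\sum_S\xi_S,\qquad \mathbb E_t[c_{a_t,t}-c_{a,t}]=\sigma_t+\mathbb E_t[B_{a,t}-B_{a,t}^+].\tag{7}
$$
*Moreover, $\sigma_t\le\eta_tV/2$.*

*Proof.* The first identity follows from (4) and (5) at the root. The second follows because $\hat c_t$ is unbiased.

For $S\in\mathcal B$, put $u=D_S/(\tau_Sx_S)$. By (5), the monotonicity of $\psi$ and Lemma 2,
$$
\mathbb E_t\xi_S\le\tau_Sx_S^2\sum_{C\lhd S}x_{C|S}\,\psi(x_{C|S},u/x_{C|S})\le\frac{(m_S-1)D_S^2}{2\tau_S}.
$$
Sum over $S$. ∎

## Appendix C. Regret analysis

### C.1. The upper bound

*Proof of Theorem 1(a).* Sum the second identity in (7) over $t$. Use $B_{a,1}=H/\eta_1$, Lemma 1(ii), $B_{a,T}^+\ge0$ and $\sigma_t\le\eta_tV/2$. ∎

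### C.2. Conventions for the lower bounds

For the rest of this appendix, $T$ is long, and *either the learning rate is constant or $\mu$ is ordered*. Put $T_0=\lceil T^{0.975}\rceil$.

The notation $\tilde O(\cdot)$ hides a factor $K(n\rho^{-1}\log T)^K$ with $K$ an absolute constant. Only finitely many such factors occur. Since $n/\rho\ge2$, we can choose $\kappa$ so that each is at most $T^{0.001}$. All numerical comparisons below use this convention.

The proofs use only $0<\rho\le R_L$, and every round of every adversary has one of two forms:

- The non-terminal increments are zero, and the terminal increments lie in $[0,\rho]$.
- All increments are maximal, except that one terminal increment is lowered by at most $\rho$.

On a re-nesting, each such round is produced by a round of the same form in the original problem. The lower bounds therefore apply to re-nestings as well.

### C.3. Temperatures that are too high

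**Lemma 4.** *If $H/\eta_s>T^{0.55}$ for some $s\le T-T_0$, then $W_T\ge T^{0.51}$.*

*Proof.* Fix $a$. Use zero increments before round $s$. From round $s$ on, set $r_{\{b\}}=\rho$ for $b\ne a$ and all other increments to zero. Then $Y_t\le0$ and $Y_{a,t}=0$. The regret is the expected total cost.

Let $f_t=(\eta_tY_t)_{\mathcal A}=\eta_tB_{a,t}$, so that $f_s=H$. Scores are monotone in $y$, and $\eta_{t+1}Y_{t+1}\ge\eta_tY_{t+1}$. Thus (7) gives $f_{t+1}\ge f_t-\eta_sc_{a_t,t}$ for $t\ge s$.

As long as the accumulated cost is at most $H/(2\eta_s)$, we have $f_t\ge H/2$. Lemma 1(i) and (iii) then give $X_{a,t}\le2^{-1/2}$, so the conditional expected cost of round $t$ is at least $\rho/4$.

If the total cost exceeds $H/(2\eta_s)$ with probability at least $1/2$, the regret is at least $T^{0.55}/4$. Otherwise it is at least $\rho T_0/8$. Both quantities exceed $T^{0.51}$. ∎

### C.4. Temperatures that are too low

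**Lemma 5.** *If $\tau_{S,T_0}<T^{0.45}$ for some $S\in\mathcal B$, then $W_T\ge T^{0.51}$.*

*Proof.* By Lemma 4, we may assume $H/\eta_1\le T^{0.55}$. Choose a deepest class $S$ satisfying the hypothesis, distinct children $C,C'$ of $S$, and $a\in C$.

If $\mu$ is ordered, there is no branching class strictly below $S$. If the learning rate is constant, every such class has temperature at least $T^{0.45}$. In both cases the functions $\Phi_{C,t}$ and $\Phi_{C',t}$ do not depend on $t$.

For $t\le T_0$, set $r_{\{a\}}=\rho/2$ and $r_{\{b\}}=\rho$ for $b\ne a$, with all other increments zero. Use zero increments afterwards. Only the rounds $t\le T_0$ are considered below.

Call a round *regular* if $a_t=a$ and $X_{a,t}\ge1/2$. Let $M$ be the number of irregular rounds. A round is irregular with conditional probability at most $2(1-X_{a,t})$, so the regret is at least $(\rho/4)\,\mathbb EM$.

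Let $Z_t=\Phi_C(Y_t)-\Phi_{C'}(Y_t)$. Then $Z_1\le T^{0.55}$ and $X_{C',t}/X_{C,t}=e^{-Z_t/\tau_{S,t}}$. By (4) and (5), $Z_t$ increases only when $a_t\in C'$, and then by at most $1/X_{C',t}$. By (4)–(6), in a regular round it decreases by
$$\tilde c_C/X_{C,t}\ge\rho/2-nT^{-0.45}\ge\rho/4.$$

Put $w=2T^{0.45}\log T$. Let $\mathcal E$ be the event that $C'$ is never chosen when $Z_t>w$ and $C$ is never chosen when $Z_t<-w$. Since $\tau_{S,t}\le T^{0.45}$, a violation has conditional probability at most $T^{-2}$ in each round. Thus $\mathbb P(\mathcal E^c)\le1/T$. Define
$$J=\sum_{t\le T_0}\frac{\mathbb 1\{Z_t\le w,\ a_t\in C'\}}{X_{C',t}},\qquad\text{so that}\qquad\mathbb EJ=\mathbb E\,\#\{t\le T_0:Z_t\le w\}.$$

The regular rounds form at most $M+1$ runs of consecutive rounds. On $\mathcal E$, every regular round has $Z_t\ge-w$, so each run contains at most $8w/\rho+1$ rounds with $Z_t\le w$. Therefore
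$$\mathbb EJ\le(\mathbb EM+1)(8w/\rho+2)+1.$$

On $\mathcal E$, the total increase of $Z$ is at most $J$. Since $Z_t\ge-w$ at the last regular round,
$$J\ge\frac\rho4(T_0-M-1)-w-T^{0.55}.$$
This also holds if there is no regular round, because the right side is then negative. The right side is at most $T$, so taking expectations loses at most $1$ on account of $\mathcal E^c$.

Comparing the two bounds gives $\mathbb EM+1\ge\rho^2T_0/(80w)$. The regret is therefore at least $T^{0.525}/\tilde O(1)-1\ge T^{0.51}$. ∎

### C.5. The main adversary

**Proposition 1.** *Let $s\le T-2T_0$. Suppose that $\tau_{\min}\ge T^{0.45}$ and $H/\eta_t\le T^{0.55}$ in all rounds $t\in I=[s,T-T_0]$. Then*
$$
W_T\ge(1-T^{-0.04})\Big(\frac H{\eta_s}+\frac V2\sum_{t=s}^{T-2T_0}\eta_t\Big)-T^{0.46}.
$$

*Proof.* Choose $a$ with $P_a(0)\ge1/n$, and put $\Delta=T^{-1/4}\le\rho/2$. Outside $I$, use zero increments. In $I$, use maximal increments, except that $r_{\{a\}}=R_L-\Delta$. The regret against $a$ is
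$$\mathcal R=\Delta\sum_{t\in I}\mathbb E[1-X_{a,t}].$$
We have $Y_s=0$. Throughout $I$, Lemmas 1 and 3 give
$$\tau_{\max}\le2T^{0.55},\qquad\sigma_t\le\eta_tV/2\le nT^{-0.45}\le\Delta.\tag{8}$$

**Step 1: Small probabilities are rare.** Let $\theta=T^{-0.4}$. We claim that, for every $b$,
$$\mathbb E\,\#\{t\in I:X_{b,t}<\theta\}=\tilde O(T^{0.9}).\tag{9}$$

Write $B_t=B_{b,t}$. By (7) and (8), $\mathbb E_t[B_t^+-B_t]\le2\Delta$. With Lemma 1(ii), this gives $\mathbb EB_t\le T^{0.55}+2\Delta T\le3T^{0.75}$. By Markov's inequality, the expected number of rounds with $B_t>T$ is at most $3T^{0.75}$.

For the other rounds, consider the concave function
$$f(z)=\int_0^z\max\Big\{0,\log\frac{4T}{1+u}\Big\}\,du,$$
which satisfies $0\le f'\le\log4T$. Define
$$G_t=f(B_t)+f'(B_t)(B_t^+-B_t)-f(B_t^+)\ge0.$$
Telescoping and using Lemma 1(ii), we obtain
$$\sum_{t\in I}\mathbb EG_t\le(T^{0.55}+2\Delta T)\log4T=\tilde O(T^{0.75}).\tag{10}$$

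Suppose that $x:=X_{b,t}<\theta$ and $B_t\le T$. With conditional probability $x$, the learner draws $b$. In that case (7) gives
$$\Theta:=B_t^+-B_t\ge\frac{\rho}{2x}-1\ge\frac\rho{4x}.$$
Since $f'(B_t)\ge\log2$, we then have
$$
G_t\ge\frac\Theta2\big[f'(B_t)-f'(B_t+\Theta/2)\big]\ge\frac\Theta4\min\Big\{1,\frac\Theta{2(1+B_t)}\Big\}.
$$
By Lemma 1(iii) and the monotonicity of $x\log(1/x)$ on $(0,\theta]$,
$$x(1+B_t)\le\theta+2T^{0.55}\theta\log(1/\theta)=\tilde O(T^{0.15}).$$
Consequently,
$$\mathbb E_tG_t\ge\frac\rho{16}\min\Big\{1,\frac\rho{8x(1+B_t)}\Big\}\ge\frac1{\tilde O(T^{0.15})}.$$
Together with (10), this proves (9).

**Step 2: The slack is nearly maximal.** Consider a round in $I$ in which every alternative has probability at least $\theta$. By (5) and (6), every branching class on the chosen path has $z_S\le T^{-0.05}$ and $\xi_S\le T^{-0.05}$. Since $D_S\ge\rho$, equation (5) gives
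$$\tilde c_C\ge D_S-\Delta-nT^{-0.05}\ge(1-\tilde O(T^{-0.05}))D_S.$$
The child $C$ is chosen with probability $x_C$, and $\sum_{C\lhd S}(1-x_{C|S})=m_S-1$. The lower bound in (6) therefore yields
$$\sigma_t\ge(1-\tilde O(T^{-0.05}))\,\eta_tV/2.$$
Using (8) and (9) to account for the other rounds, we obtain
$$
\sum_{t=s}^{T-2T_0}\mathbb E\sigma_t\ge(1-\tilde O(T^{-0.05}))\frac V2\sum_{t=s}^{T-2T_0}\eta_t-\tilde O(T^{0.45}).\tag{11}
$$

**Step 3: The best alternative is not suppressed.** Put
$$U_t=-\log X_{a,t},\qquad U_t^+=-\log P_a(\eta_tY_{t+1}),\qquad u_0=\log2n.$$
Let $\zeta$ be the first $t\in I$ with $U_t>u_0+1$, or $\infty$ if there is none. Since $U_s\le\log n$, we have $\zeta>s$. We claim that
$$\mathbb P(\zeta<\infty)\le5T^{-2}.\tag{12}$$

Fix $t\in I$ with $t<\zeta$, and write $x=X_t$, so that $x_a\ge1/(6n)$. By (4),
$$U_t^+-U_t=\sum_{S\in\mathcal B:\,a\in S}\frac{\hat r_C+g_C-g_S}{\tau_S},$$
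where $C$ is now the child of $S$ containing $a$. By (5), both $\hat r_C+g_C$ and $g_S$ lie in $[0,1/x_a]$. Hence
$$|U_t^+-U_t|\le6n^2T^{-0.45}.\tag{13}$$

Conditioning on $a_t\in C$ and on $a_t\in S$, respectively, equation (5) also gives
$$
\mathbb E_t[\hat r_C+g_C]\le D_S-\Delta x_{a|C},\qquad\mathbb E_tg_S\ge D_S-\Delta x_{a|S}-\frac{\sigma_t}{x_S}.
$$
The differences $x_{a|C}-x_{a|S}$ are nonnegative and sum to $1-x_a$. If $U_t\ge u_0$, then $x_a\le1/2$, and (8) gives
$$
\mathbb E_t[U_t^+-U_t]\le-\frac{\Delta(1-x_a)}{\tau_{\max}}+\frac{n\sigma_t}{x_a\tau_{\min}}\le-\frac{T^{-0.8}}4+6n^3T^{-0.9}\le-\frac{T^{-0.8}}5.\tag{14}
$$

Let $\lambda=3\log T$, $\Psi_t=e^{\lambda(U_t-u_0)}$ and $\Psi_t^+=e^{\lambda(U_t^+-u_0)}$. If $U_t\ge u_0$, then (13), (14) and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give $\mathbb E_t\Psi_t^+\le\Psi_t$. If $U_t<u_0$, then (13) gives $\Psi_t^+\le3$.

Next, $U_{t+1}\le\max\{U_t^+,\log n\}$. For a constant learning rate, this holds because $U_{t+1}=U_t^+$. For ordered $\mu$, it follows from Lemma 1(iv), since $\eta_{t+1}Y_{t+1}$ lies on the segment from $0$ to $\eta_tY_{t+1}$.

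Thus $\Psi_{t+1}\le\Psi_t^++1$, and $\mathbb E_t\Psi_{t+1}\le\Psi_t+4$ before time $\zeta$. It follows that $\mathbb E\Psi_{\min\{\zeta,T-T_0\}}\le5T$. Since $\Psi_\zeta>T^3$ when $\zeta<\infty$, Markov's inequality proves (12).

**Step 4: From slack to regret.** Choose a deterministic round $t_1\in(T-2T_0,T-T_0]$ with
$$\mathbb E[1-X_{a,t_1}]\le\frac{\mathcal R}{\Delta T_0},$$
and let $\nu=\min\{t_1,\zeta\}$. The regret of every round is nonnegative, and the event $\{t<\nu\}$ is determined before round $t$. Hence (7) and Lemma 1(ii) give
$$
\mathcal R\ge\mathbb E\sum_{t=s}^{\nu-1}\big(\sigma_t+B_{a,t}-B_{a,t}^+\big)\ge\frac H{\eta_s}+\mathbb E\sum_{t=s}^{\nu-1}\sigma_t-\mathbb EB^+_{a,\nu-1}.\tag{15}
$$
By (12) and $0\le\sigma_t\le1$, the middle term is at least $\sum_{t=s}^{T-2T_0}\mathbb E\sigma_t-1$.

We bound the last term with Lemma 1(iii). If $\zeta\le t_1$, then (13) gives
$$B^+_{a,\nu-1}\le2T^{0.55}(u_0+2)\le T.$$
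If $\zeta>t_1$, then $X_{a,t_1}\ge1/(6n)$, and
$$B^+_{a,\nu-1}\le B_{a,t_1}\le2T^{0.55}\log(1/X_{a,t_1})\le12nT^{0.55}(1-X_{a,t_1}).$$
Therefore $\mathbb EB^+_{a,\nu-1}\le1+\tilde O(T^{-0.175})\,\mathcal R$. Substituting this and (11) into (15), and solving for $\mathcal R$, proves the proposition. ∎

### C.6. Completing the lower bounds

*Proof of Theorem 1(b) and (c).* We may assume that neither Lemma 4 nor Lemma 5 applies. By Lemma 1(i), $HV\ge\rho^2\log2$, so
$$T^{0.46}\le T^{-0.039}\sqrt{HVT}.\tag{16}$$

For (b), apply Proposition 1 with $s=1$. We have $T_0/T\le2T^{-0.025}$ and $H/\eta+\eta TV/2\ge\sqrt{2HVT}$. By (16), the total relative error is at most $\varepsilon_T$.

For (c), Proposition 1 applies to every $s\in[T_0,T-2T_0]$. Put
$$A_s=\frac V2\sum_{t=s}^{T-2T_0}\eta_t,\qquad Q=\max_{T_0\le s\le T-2T_0}\Big(\frac H{\eta_s}+A_s\Big),\qquad w_s=Q-A_s.$$
For these $s$, we have $w_s\ge H/\eta_s$ and $w_{s+1}-w_s=V\eta_s/2$. Hence $w_{s+1}^2-w_s^2\ge HV$. Since $w_{T-2T_0+1}=Q$, summing gives $Q^2\ge HV(T-3T_0)$. Apply Proposition 1 at a maximizing $s$, and use (16). ∎

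## Appendix D. Tuning the parameters

*Proof of Theorem 2.* Let $\mu$ be ordered and fix $u>0$. For each class $S$, put
$$N_S=1+\sum_{S'\in\mathcal B:\ S'\preceq S,\ \mu_{S'}\ge u}(m_{S'}-1).$$
We show by induction from the leaves that the scores at $y=0$ satisfy $y_S\ge u\log N_S$.

The claim is immediate for terminal and non-branching classes. If $S$ is branching and $\mu_S<u$, the ordering gives $N_S=1$, while $y_S\ge0$. If $\mu_S\ge u$, then $N_S=\sum_{C\lhd S}N_C$. The soft maximum in (1) is non-decreasing in its parameter, so
$$y_S\ge u\log\sum_{C\lhd S}e^{y_C/u}\ge u\log N_S.$$

Now list each $S\in\mathcal B$ exactly $m_S-1$ times, in non-increasing order of $\mu_S$, as $S^{(2)},\dots,S^{(n)}$. Taking $u=\mu_{S^{(k)}}$ gives $N_{\mathcal A}\ge k$, and hence $H\ge\mu_{S^{(k)}}\log k$. By the rearrangement inequality,
$$HV\ge\sum_{k=2}^nD_{S^{(k)}}^2\log k\ge\sum_{k=2}^nd_k^2\log k=\Lambda.$$
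A re-nesting moves each range to a level with at least as many classes, so it cannot decrease any $d_k$. Also, $\sqrt{2\Lambda T}\le T^{0.51}$ for long $T$. Both lower bounds now follow from Theorem 1.

For the converse, let $\ell_*$ be the first level with $n_{\ell_*+1}\ge2$. Give level $\ell\in[\ell_*,L-1]$ the parameter $\mu_\ell=1/\log n_{\ell+1}$, and put $\mu_L=0$. These parameters are ordered.

Let $E_\ell(x)\le\log n_\ell$ be the entropy of $(x_S)_{S\in\mathcal S_\ell}$. Then $\sum_{S\in\mathcal S_\ell}h_S=E_{\ell+1}-E_\ell$. Lemma 1(i), summation by parts and the inequality $1-v\le\log(1/v)$ give
$$
H\le\sum_{\ell=\ell_*}^{L-1}(\mu_\ell-\mu_{\ell+1})\log n_{\ell+1}\le1+\log\frac{\mu_{\ell_*}}{\mu_{L-1}}\le1+\log\log_2n.
$$
Pairing terms from opposite ends shows that $\sum_{k=i+1}^j\log k\ge\frac12(j-i)\log j$. Hence $V\le2\Lambda$. Theorem 1(a) with the best constant rate gives $W_T\le\sqrt{2HVT}$, which is the claimed bound. ∎

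*Proof of Theorem 3.* (a) Absorb $\eta$ into $\mu$. By Lemma 1(i),
$$
H+\frac{TV}2=\max_x\sum_{S\in\mathcal B}\Big[\mu_Sh_S(x)+\frac{T(m_S-1)D_S^2}{2\mu_S}\Big].
$$
The sum is continuous and convex in $\mu$. It is concave in $x$ by the log-sum inequality. Both domains are convex and the simplex is compact, so Sion's minimax theorem [15] allows us to exchange $\inf_\mu$ and $\max_x$. Minimizing each term gives $\Gamma\sqrt{2T}$. Finally, $\Gamma\sqrt{2T}\le T^{0.51}$ for long $T$, so Theorem 1(a) and (b) prove the claim.

(b) Suppose, more generally, that each class of level $\ell$ has at most $m_\ell$ children. Then $h_S(x)\le x_S\log m_\ell$, so level-dependent parameters satisfy $H\le\sum_\ell\mu_\ell\log m_\ell$. Here levels with no branching class are omitted. The tuning (2) gives
$$
W_T\le\frac H\eta+\frac{\eta TV}2\le\sqrt{2T}\sum_{\ell<L}D_\ell\sqrt{(n_{\ell+1}-n_\ell)\log m_\ell}.\tag{17}
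$$
By the proof of (a), $\Gamma$ is at most the last sum. In the symmetric case, the uniform distribution attains that value.

(c) We first interpolate between a partition $\mathcal P$ and a refinement $\mathcal Q$. Starting from $\mathcal Q$, repeatedly merge as many disjoint pairs of blocks as possible within each block of $\mathcal P$. If $\mathcal P=\mathcal Q$, use one trivial step.

A block of $\mathcal P$ that initially contains $k$ blocks contains $k_i$ blocks after $i$ steps, where $k_i-1\le(k-1)2^{-i}$. Thus step $i=0,1,\dots$ makes at most $|\mathcal Q|2^{-i}$ merges. The square roots of these counts sum to at most $(2+\sqrt2)\sqrt{|\mathcal Q|}$.

Set $\ell_0=0$. Let $\ell_{j+1}$ be the first level with $D_{\ell_{j+1}}\le D_{\ell_j}/2$, stopping when level $L$ is reached. Interpolate between $\mathcal S_{\ell_j}$ and $\mathcal S_{\ell_{j+1}}$, and charge the increments of levels $\ell_j+1,\dots,\ell_{j+1}$ to $\mathcal S_{\ell_{j+1}}$.

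This is a re-nesting in which every class has at most two children. The classes created by the merges in the $j$th stretch have remaining range $D_{\ell_j}$. By (17),
$$W_T\le\sqrt{2T\log2}\,(2+\sqrt2)\sum_jD_{\ell_j}\sqrt{n_{\ell_{j+1}}}.$$

Define $N(u)=n_\ell$ for $u\in(D_\ell,D_{\ell-1}]$, so that $\int_0^{D_0}\sqrt{N(u)}\,du=\sqrt{n_{\rm eff}}$. The intervals $(D_{\ell_j}/4,D_{\ell_j}/2]$ are disjoint. On the $j$th interval, $N(u)\ge n_{\ell_{j+1}}$, because $D_{\ell_{j+1}-1}>D_{\ell_j}/2$. The last sum is therefore at most $4\sqrt{n_{\rm eff}}$. The claim follows from $4(2+\sqrt2)\sqrt{2\log2}<17$. ∎

*Proof of Corollary 1.* Here $D_S=1$ for every non-terminal class of every re-nesting. Part (a) follows from Theorem 3(a) and (b) with $L=1$. Part (b) is Theorem 2 with $\Lambda=\log n!$.

For (c), let $N=2^{\lceil\log_2n\rceil-1}$, and use a binary tree with level sizes $1,2,4,\dots,N,n$. By (17) and Cauchy–Schwarz,
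$$
W_T\le\sqrt{2T\log2}\,\Big(\frac{\sqrt N-1}{\sqrt2-1}+\sqrt{n-N}\Big)\le\sqrt{2(4+2\sqrt2)\,nT\log2}\le3.08\sqrt{nT}.
$$
If $n=2N$, the expression in parentheses equals $(\sqrt n-1)/(\sqrt2-1)$, which gives the constant $2.85$. Only terminal increments are nonzero, so a round changes only the scores on the path to $a_t$. After initialization, sampling and updating each take $O(\log n)$ operations.

For (d), the inequality $\log(1/v)\ge2(1-v)/(1+v)$ on $(0,1]$, applied to $v=\sqrt p$, gives
$$\sqrt{(1-p)\,p\log(1/p)}\ge2(\sqrt p-p).$$
Let $x$ be uniform and put $p_C=|C|/|S|$ for $C\lhd S$. By Cauchy–Schwarz,
$$
\sqrt{(m_S-1)h_S(x)}\ge\sqrt{\frac{|S|}n}\sum_{C\lhd S}\sqrt{(1-p_C)\,p_C\log(1/p_C)}\ge\frac2{\sqrt n}\Big(\sum_{C\lhd S}\sqrt{|C|}-\sqrt{|S|}\Big).
$$
The sum over the tree telescopes and gives $\Gamma\ge2(\sqrt n-1)$. Theorem 3(a) completes the proof. ∎
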